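# Purification in Semidefinite Programs: Strong Polynomiality and Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible solution of a linear program can be purified to a basic one in strongly polynomial time. We ask how much of this survives in semidefinite programming, where purification lowers the rank of a given feasible $n$ by $n$ matrix subject to $m$ equations. Using the four arithmetic operations and comparisons, a strongly polynomial algorithm can guarantee rank $m$, and no less. If square roots are also allowed, a randomized algorithm returns an exactly feasible matrix of rank at most $7\sqrt m+2$, in an expected number of operations polynomial in $n$ and $m$ alone. Doing without square roots costs $O(n\log\log\kappa)$ extra operations, where $\kappa$ is the condition number of the given matrix on its range. For fixed $m\ge2$, the order $\log\log\kappa$ is necessary in the worst case to reach any rank below $m$. On rational input, a deterministic variant reaches rank $7\sqrt m+2$ in polynomial time on a Turing machine.

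## 1 Introduction

Suppose we are given a feasible solution $x$ of the semidefinite program

$$\begin{array}{ll} Min & cx\\ s.t. & x\in\mathcal S^n_+\\ & Ax=b\end{array}\qquad (P)$$

where $A:\mathcal S^n\to\mathbb R^m$ is linear. To *purify* $x$ is to replace it by a feasible solution of small rank. Pataki [10, Algorithm 1] does this by repeated linesearches in the current face of the cone. He arrives at a basic solution, whose rank $r$ satisfies $r(r+1)/2\le m$; see also [1], [11]. Two cases of his algorithm should be compared.

- In linear programming the linesearch is a ratio test, and purification is strongly polynomial (see e.g. [8]).
- In semidefinite programming the linesearch is an eigenvalue problem, whose data depend on the eigenvalues found earlier. Its cost is set aside in [10, Remark 4.2] by assuming exact arithmetic.

This leads to three questions.

1. What rank can be guaranteed in strongly polynomial time?
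2. If it is not $O(\sqrt m)$, which operation is missing, and what does it cost to do without it?
3. Can an exactly feasible solution of rank $O(\sqrt m)$ be computed in polynomial time on a Turing machine?

Earlier work gives up one of exactness, low rank and polynomial time. The low-rank solutions of So, Ye and Zhang [16] and of Cifuentes and Moitra [2] are only approximately feasible. Peyrl and Parrilo [12] round a numerical solution and project it onto the equations. This gives an exact solution, but does not control its rank. The exact algorithms of Safey El Din and Zhi [13] and of Naldi [9] do not run in polynomial time in general. A rational problem need not have a rational feasible solution at all [14], so it matters that one is given.

We answer the three questions. The table shows the rank that can be guaranteed when the number of operations may depend on $n$ and $m$ only.

| Operations | Rank | Source |
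|---|---|---|
| $+,-,\times,\div$, comparisons | exactly $m$ | Theorem 4.1 |
| these and square roots | at most $7\sqrt m+2$ (randomized, expected count) | Theorem 4.4 |
| these and eigenvalues | at most $\sqrt{2m}$ | [10] |

The order $\sqrt m$ is optimal, since $r(r+1)/2$ equations can fix a positive definite block of order $r$. The lower bound in the first row holds for instances that have an integer solution of rank one, so the obstruction is computational. The square roots in the second row are needed only up to a factor of 2. Their cost is doubly logarithmic in the condition number of $x$, and does not depend on $A$. Theorem 4.5 answers the third question affirmatively.

Approximate purification is easy. The difficulty is to repair its error without raising the rank. A face of small rank may be unable to do so, as when the equations fix the first row of $x$. Our main structural result, Theorem 3.5, shows that this is essentially the only difficulty. Once $O(\sqrt m)$ rows are frozen, in a suitable basis, a random face of rank $O(\sqrt m)$ repairs every small error. Here "small" depends on $n$ and $m$ only, however ill-conditioned $A$ is.

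Section 2 fixes the model and collects some tools. Section 3 contains the geometry, and Section 4 the algorithms and lower bounds.

## 2 Preliminaries

We follow the notation of [10]. Symmetric matrices of order $n$ form the space $\mathcal S^n$, of dimension $t(n)=n(n+1)/2$, and $R(x)$ is the range of $x$. To a subspace $L$ belongs the face
$$F(L)=\{x\in\mathcal S^n_+: R(x)\subseteq L\},$$
whose linear hull is $\operatorname{lin}F(L)=\{x\in\mathcal S^n:R(x)\subseteq L\}$. The Euclidean and spectral norms are written $\|\cdot\|$. For $0\neq x\succeq0$, $\kappa(x)$ is the ratio of the largest to the smallest positive eigenvalue, and $\log\log\kappa$ is read as 1 when $\kappa\le4$. We assume $A\ne0$ and $x\neq 0$.

We preserve $Ax$ and ignore the objective. To preserve $cx$ too, append it to $A$ and replace $m$ by $m+1$.

An *operation* is an addition, subtraction, multiplication, division or comparison, or the drawing of a random bit. The constants 0 and 1 are available. Rounding to an integer is not an operation. An algorithm is *strongly polynomial* if it uses polynomially many operations in $n$ and $m$, and its numbers have polynomial size on rational input; see [5].

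We use two standard facts on Gaussian elimination.

**(E1)** Cholesky factorization with diagonal pivoting, without square roots, writes $x\succeq0$ of rank $r$ as $\sum_{j=1}^r d_jv_jv_j^t$. The $v_j$ are independent, with entries in $[-1,1]$, and $0<d_j\le\|x\|$. Also $d_j\ge \|x\|/(n\kappa(x))$. To see the last bound, evaluate $z^txz$ at the $z\in R(x)$ with $v_j^tz=1$ and $v_i^tz=0$ for $i\ne j$.

**(E2)** Complete pivoting factors a matrix of rank $\rho$ as $U\operatorname{diag}(d_1,\dots,d_\rho)V$, where $U,V$ have entries in $[-1,1]$. The pivot rows and columns give the minor $\pm\prod d_j$. Hence no minor of order $\rho$ exceeds this one, in absolute value, by more than a factor $(\rho!)^2$.

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. The following is a quantitative form of the Schwartz–Zippel lemma [15].

**Lemma 2.1** *Let $P$ be a polynomial of degree at most $d$ in $k$ variables, and let $z$ be uniform in $\{1/q,2/q,\dots,1\}^k$. With probability at least $1-dk/q$,*
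$$|P(z)|\ \ge\ |P|_1\,\big((d+1)(6q)^d\big)^{-k}.$$

**Proof** Let $k=1$ and $P=a\prod(z-z_j)$. With probability at least $1-d/q$, the point $z$ has distance at least $1/(2q)$ from every root. Then $|z-z_j|\ge(1+|z_j|)/(6q)$, as is seen separately for $|z_j|<2$ and $|z_j|\ge2$. So $|P(z)|\ge(6q)^{-d}|P|_1$.

In general, substitute the variables one at a time. Regard $P$ as a polynomial in the remaining variables, and apply the case $k=1$ to the coefficient that contains the largest coefficient of $P$. Except with probability $d/q$, the largest coefficient drops by a factor of at most $(6q)^d$. Finally, $P$ has at most $(d+1)^k$ coefficients. □

## 3 Geometry

### 3.1 Singular matrices

A nullvector of a positive semidefinite matrix approximates the square root of a ratio of two diagonal entries. This follows from the familiar polygon inequality, see e.g. [3].

**Lemma 3.1** *Let $x\in\mathcal S^m_+$ have a positive diagonal, and let $xu=0$, $u\neq0$. Then there are $i\ne l$ with $u_l\ne0$ and*
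$$1\le \frac{u_i^2x_{ii}}{u_l^2x_{ll}}\le m^2 .$$

**Proof** Write $x$ as the Gram matrix of $z_1,\dots,z_m$. Then $\sum u_jz_j=0$. Take the longest and the second longest of the vectors $u_jz_j$, and apply the triangle inequality. □

### 3.2 Faces that repair errors

Put $p=\lceil3\sqrt m\,\rceil+1$. A *pair* is a set $e=\{i,l\}\subseteq\{1,\dots,p\}$; it is *proper* if $i\neq l$. Let $E_e\in\mathcal S^p$ have ones in positions $(i,l)$ and $(l,i)$, and zeros elsewhere. For an $n$ by $p$ matrix $G$ define
$$a_e(G)=A(GE_eG^t).$$
Let $M(G)$ be the $m$ by $t(p)$ matrix with these columns. Its column space is
$$Z(G)=\{A(GHG^t):H\in\mathcal S^p\}.$$
These are the errors that can be repaired within the face $F(R(G))$. We now attach to $G$ a subspace $L$.

**Construction 3.2**

1. Apply complete pivoting to $M(G)$. Let $J$ and $B$ be the pivot rows and columns. For $a\in\mathbb R^m$ put $\xi(a)=M(G)_{J,B}^{-1}\,a_J$. Thus
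$$a=\sum_{e\in B}\xi_e(a)\,a_e(G)\quad\text{for all }a\in Z(G).$$
2. Choose a proper pair $f=\{i,l\}\notin B$ that minimizes the size of $B'=\{e\in B:e\cap f\ne\emptyset\}$.
3. Put $H=E_f-\sum_{e\in B}\xi_e(a_f(G))E_e$. Then $A(GHG^t)=0$ and $H_{il}=1$. Let $y$ be the sum or the difference of the $i$th and $l$th unit vectors, chosen so that $\nu=y^tHy$ has $|\nu|\ge2$. This is possible because the two values differ by 4.
4. With $g=GHy$, define
$$a'(u)=A(ug^t+gu^t),\qquad L=\{u\in\mathbb R^n:\ \xi_e(a'(u))=0\text{ for all }e\in B'\}.$$

**Lemma 3.3** *Step 2 is possible, and* $\operatorname{codim}L\le|B'|\le\frac{12}7\sqrt m$.

**Proof** There are $p(p-1)/2\ge9m/2$ proper pairs, and $|B|\le m$. So at least $\frac7{18}p(p-1)$ proper pairs lie outside $B$. Each $e\in B$ meets at most $2(p-1)$ proper pairs. The average of $|B'|$ over the admissible $f$ is therefore at most $36m/(7p)\le\frac{12}7\sqrt m$. □

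We study the perturbation $G_\epsilon=G+\epsilon\,uy^t$. It changes only columns $i$ and $l$ of $G$, so
$$a_e(G_\epsilon)=a_e(G)\quad\text{for }e\in B\setminus B'. \tag{3.1}$$
Also
$$A(G_\epsilon HG_\epsilon^t)=\epsilon\,a'(u)+\epsilon^2\nu\,A(uu^t). \tag{3.2}$$
The next lemma is a second-order version of an argument of Flanders [4] on spaces of matrices of bounded rank. The subspace $L$ is chosen so that the first-order term of (3.2) cannot hide the second.

**Lemma 3.4** *If $u\in L$ and $A(uu^t)\notin Z(G)$, then $\operatorname{rank}M(G_\epsilon)>\operatorname{rank}M(G)$ for all small $\epsilon\neq0$.*

**Proof** The vectors $a_e(G_\epsilon)$, $e\in B$, tend to a basis of $Z(G)$. It suffices to find one more vector in $Z(G_\epsilon)$ that has a limit outside $Z(G)$.

If $a'(u)\notin Z(G)$, take (3.2) divided by $\epsilon$. Otherwise, since $u\in L$, the vector $a'(u)$ is a combination of the $a_e(G)$ with $e\in B\setminus B'$. By (3.1) it lies in $Z(G_\epsilon)$. Then (3.2) shows that $A(uu^t)\in Z(G_\epsilon)$, and we take this vector. □

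So if $M(G)$ has maximal rank, then $A(\operatorname{lin}F(L))\subseteq Z(G)$. To obtain a running time independent of $A$, we must also bound the size of the repair. Let $q$ be the least power of 2 with $q\ge4mnp$, and put
$$\Delta=(m!)^2\big((2m+1)(6q)^{2m}\big)^{np},\qquad \Gamma=2\cdot16^m\Delta^3 .$$
Note that $\log\Gamma$ is bounded by a polynomial in $n$ and $m$.

**Theorem 3.5** *Let $A\neq0$ be arbitrary, and let the entries of $G$ be independent and uniform in $\{1/q,\dots,1\}$. With probability at least $1/2$, all $u\in L$ with $\|u\|\le1$ satisfy*
$$A(uu^t)\in Z(G)\quad\text{and}\quad|\xi_e(A(uu^t))|\le\Gamma\ \text{ for all }e\in B. \tag{3.3}$$

**Proof** Let $\rho$ be the largest rank of $M(G)$ over all real $G$. The minors of order $\rho$ are polynomials of degree at most $2m$ in the $np$ entries of $G$. Let $\Omega>0$ be the largest value of $|P|_1$ over these minors $P$. Apply Lemma 2.1 to a minor attaining $\Omega$, and then apply (E2). With probability at least $1/2$ we get $\operatorname{rank}M(G)=\rho$ and
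$$|\mu|\ge\Omega/\Delta,\qquad\text{where }\mu=\det M(G)_{J,B}.$$
Assume this. The first claim in (3.3) follows from Lemma 3.4.

Fix $u\in L$ with $\|u\|\le1$, and put $C=4^m\Delta$. Each entry of $G_\epsilon$ is a polynomial in $\epsilon$ whose absolute coefficients sum to at most 2. So for every minor $P$ of order $\rho$,
$$\text{all coefficients of }\epsilon\mapsto P(G_\epsilon)/\mu\text{ have absolute value at most }C. \tag{3.4}$$
By Cramer's rule we also have $|\xi_e(a_f(G))|\le\Delta$ for all $e\in B$.

Fix $h\in B$. In $M(G_\epsilon)_{J,B}$, replace column $h$ by the rows $J$ of the vector (3.2). Let $D(\epsilon)$ be the determinant of the result, divided by $\mu$. We compute it in two ways.

First, by the definition of $H$, the new column comes from
$$a_f(G_\epsilon)-\sum_{e\in B}\xi_e(a_f(G))\,a_e(G_\epsilon).$$
Only the terms indexed by $f$ and $h$ contribute to the determinant. By (3.4), the coefficients of $D$ are at most $C(1+\Delta)$ in absolute value.

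Second, multiply the matrix on the left by $M(G)_{J,B}^{-1}$. Write
$$M(G)_{J,B}^{-1}\,M(G_\epsilon)_{J,B}=I+\epsilon Q+O(\epsilon^2),\qquad\alpha=\xi(a'(u)),\qquad\beta=\xi(A(uu^t)).$$
The new column becomes $\epsilon\alpha+\epsilon^2\nu\beta$. Hence
$$D(\epsilon)=\epsilon\,\alpha_h+\epsilon^2\Big(\nu\beta_h+\sum_{e\in B}(\alpha_hQ_{ee}-Q_{he}\alpha_e)\Big)+O(\epsilon^3),$$
where the term $e=h$ of the sum is zero. For $e\in B'$ we have $\alpha_e=0$, since $u\in L$. For $e\notin B'$, column $e$ of $Q$ vanishes by (3.1). So every product $Q_{he}\alpha_e$ is zero, and the coefficient of $\epsilon^2$ is
$$\nu\beta_h+\alpha_h\operatorname{tr}Q .$$
Now $\operatorname{tr}Q$ is the coefficient of $\epsilon$ in $\det M(G_\epsilon)_{J,B}/\mu$, so $|\operatorname{tr}Q|\le C$ by (3.4). Comparing the two computations gives $|\alpha_h|\le C(1+\Delta)$, and then
$$2|\beta_h|\le|\nu\beta_h|\le C(1+\Delta)(1+C)\le4C^2\Delta=2\Gamma.\qquad\square$$

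**Remark 3.6** The subspace $L$ is computed exactly from $A$ and $G$. At no point do we decide whether a small quantity should be treated as zero. This is why nearly degenerate equations do no harm.

## 4 Algorithms

### 4.1 Purification without square roots

**Theorem 4.1**

1. *Given $A$ and $x\succeq0$, a strongly polynomial algorithm finds $\bar x\succeq0$ with $A\bar x=Ax$ and $\operatorname{rank}\bar x\le m$.*
2. *For all $m\ge2$ and $T\ge1$ there are positive perfect squares $b_1,\dots,b_m$, with*
$$\log\log\max_i b_i=O(m(T+\log m)),$$
*that have the following property. If $\bar x\in\mathcal S^m_+$ satisfies $b_i/2\le\bar x_{ii}\le2b_i$ for all $i$, and is computed from $0,1,b_1,\dots,b_m$ by at most $T$ operations, then $\operatorname{rank}\bar x=m$.*

Apply part 2 to the $m$ equations $x_{ii}=b_i$ and the given solution $x=\operatorname{diag}(b)$. This problem has the integer solution $(\sqrt{b_ib_l})_{i,l}$ of rank one. Yet every run of every algorithm, randomized or not, needs more than $T$ operations to output a singular solution. So no strongly polynomial algorithm guarantees a rank below $m$. For fixed $m$, the worst-case number of operations is $\Omega(\log\log\kappa(x))$.

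The proof bounds the degrees and heights along a computation, a method known from [17] and, for square roots, from [7].

**Proof of 1** Write $x=\sum d_jv_jv_j^t$ by (E1). Purify $d$ as a solution of the linear system $\sum d_jA(v_jv_j^t)=Ax$, $d\ge0$. At most $m$ of the $d_j$ stay positive.

**Proof of 2** Put
$$D=m^32^{T+1},\qquad\tau=2^{4D},\qquad b_i=\tau^{(2D+2)^{i-1}}.$$
These numbers are perfect squares of the stated size. Monomials $b^\alpha$ with distinct exponent vectors $\alpha\in\{0,\dots,2D+1\}^m$ are distinct powers of $\tau$.

By induction, every number computed in $T$ operations has the form $P(b)/Q(b)$ with $Q(b)\ne0$. Here $P,Q$ are integer polynomials of degree at most $2^T$, and $|P|_1,|Q|_1\le2^{2^T-1}$.

Suppose that $\bar x$ is singular. Multiply it by the product of the denominators of its at most $m^2$ entries. The resulting matrix has a nonzero nullvector $u$ whose entries are signed minors or zero. Thus $u_j=U_j(b)$, where $U_j$ is an integer polynomial of degree at most $D$, and
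$$|U_j|_1\le m!\,2^{m^32^T}\le2^D .$$

If $u_j\ne0$, let $b^{\alpha_j}$ be the largest monomial occurring in $U_j$. Its coefficient is a nonzero integer. The other terms add up to at most $2^Db^{\alpha_j}/\tau\le b^{\alpha_j}/2$ in absolute value. Hence
$$\tfrac12\,b^{\alpha_j}\le|u_j|\le2^Db^{\alpha_j}.$$

Take $i\neq l$ from Lemma 3.1. Then
$$\frac14\le\frac{u_i^2b_i}{u_l^2b_l}\le4m^2. \tag{4.1}$$
The monomials $b^{2\alpha_i}b_i$ and $b^{2\alpha_l}b_l$ have exponent vectors that differ modulo 2. So their ratio is at least $\tau$ or at most $1/\tau$. The ratio in (4.1) is within a factor $2^{2D+2}$ of theirs. It is therefore at least $2^{2D-2}$ or at most $2^{-2D+2}$, and both contradict (4.1). □

### 4.2 Approximate purification

We next run Algorithm 1 of [10] in finite precision. The error is measured before $A$ is applied, so the conditioning of $A$ plays no role.

**Lemma 4.2** *Given $A$, a matrix $0\preceq x\preceq4I$, and $0<\eta<1$, one can find a matrix $W$ with at most $\sqrt{2m}$ columns such that*
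$$A(x-WW^t)=Aw\quad\text{for some }w\in\mathcal S^n\text{ with }\|w\|\le\eta .$$
*The number of operations is polynomial in $n$, $m$ and $\log(1/\eta)$. On rational input all numbers have size polynomial in the input size and $\log(1/\eta)$.*

**Proof** We work with $k$ binary places, where $2^k\ge n$. A number of absolute value $2^{O(n)}$ can be rounded to this precision by bisection, in $O(n+k)$ operations.

Any $0\preceq z\preceq4I$ of order at most $n$ has an *approximate factor* $S$, with $\operatorname{rank}z$ columns and
$$0\preceq z-SS^t\preceq4n^22^{-k}I .$$
To find it, apply (E1), and approximate each $\sqrt{d_j}$ from below by bisection. Initially let $W$ be an approximate factor of $x$, rounded to $k$ places.

While $W$ has $r$ columns with $t(r)>m$, proceed as follows.

1. Find $0\ne H\in\mathcal S^r$ with $A(WHW^t)=0$. Scale it so that its largest entry has absolute value 1. Then $1\le\|H\|\le r$.
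2. By bisection, find $\alpha\ge0$ within $2^{-k}$ of $1/\|H\|$ such that both matrices $I\pm\alpha H$ are positive definite. Both are $\preceq 2I$, and one has an eigenvalue at most $r2^{-k}$. So we can find $z=I\pm\alpha H$ and an index $j$ with $(z^{-1})_{jj}\ge2^k/r^2$.
3. Subtract $1/(z^{-1})_{jj}$ from the $(j,j)$ entry of $z$. The result is positive semidefinite and singular. Let $S$ be its approximate factor. Then $S$ has fewer than $r$ columns, $\|S\|\le\sqrt2$, and $\|z-SS^t\|\le5n^22^{-k}$.
4. Replace $W$ by $WS$, rounded to $k$ places.

There are at most $n$ iterations, and $\|W\|\le3\cdot2^n$ throughout. In each iteration $A(WzW^t)=A(WW^t)$, and the new $WW^t$ differs from $WzW^t$ by at most $2^{O(n)-k}$ in norm. Adding up these errors shows that $k=O(n+\log(1/\eta))$ suffices. At the end $t(r)\le m$, so $r\le\sqrt{2m}$.

Each iteration starts from a rounded $W$, and uses a bounded number of nested eliminations and matrix products. This gives the bound on the sizes. □

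### 4.3 Exact purification

The next lemma is the only place where square roots occur.

**Lemma 4.3** *Purification of $x$ reduces to the case $I\preceq x\preceq4I$. The reduction uses polynomially many operations, together with either at most $n$ square roots or $O(n\log\log\kappa(x))$ further operations.*

**Proof** Write $x=\sum_{j\le r}d_jv_jv_j^t$ by (E1), and let $d=\min_j d_j$. Find $s_j$ with $s_j^2\le d_j/d<4s_j^2$. A square root will do.

Alternatively, compute $2,2^2,2^4,\dots$ until $d_j/d$ is exceeded. Then determine the binary digits of $\lfloor\log_4(d_j/d)\rfloor$ from the top, building up a power of two $s_j$ along the way. Since $d_j/d\le n\kappa(x)$, this takes $O(\log\log(n\kappa(x)))$ operations, on numbers of polynomial size.

Let $V$ have columns $s_jv_j$. Then $x=d\,V\tilde xV^t$, where $\tilde x$ is diagonal and $I\preceq\tilde x\preceq4I$. Purify $\tilde x$ with respect to the map $z\mapsto A(VzV^t)$, and map the result back by $z\mapsto d\,VzV^t$. □

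**Algorithm 1.**

*Input:* $A$, and $x$ with $I\preceq x\preceq4I$.

*Output:* $\bar x\succeq0$ with $A\bar x=Ax$ and $\operatorname{rank}\bar x\le7\sqrt m+2$.

1. **Choose a face for the repair.** Draw $G$ as in Theorem 3.5, and carry out Construction 3.2. Put $\delta=1/(2np)$ and $x'=x-\delta GG^t$.
2. **Freeze rows.** Write $L=\{u:Ku=0\}$, where $K$ has independent rows. Put
$$x_1=x'K^t(Kx'K^t)^{-1}Kx',\qquad x_2=x'-x_1 .$$
If $L=\mathbb R^n$, take $x_1=0$.
3. **Purify approximately.** Let $\Pi$ be the orthogonal projector onto $L$. Apply Lemma 4.2 to $x_2$ and the map $z\mapsto A(\Pi z\Pi)$, with $\eta=\delta/(np\Gamma)$. Put $x_3=\Pi WW^t\Pi$.
4. **Repair.** Put $a=A(x_2-x_3)$ and $X=\sum_{e\in B}\xi_e(a)E_e$. If $A(GXG^t)=a$ and $\delta I+X\succeq0$, output
$$\bar x=x_1+x_3+G(\delta I+X)G^t .$$
Otherwise go to 1.

**Theorem 4.4** *Given $A$ and $x\succeq0$, a randomized algorithm finds $\bar x\succeq0$ with*
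$$A\bar x=Ax,\qquad R(\bar x)\subseteq R(x),\qquad\operatorname{rank}\bar x\le7\sqrt m+2 .$$
*Its output is always correct. Its expected number of operations is*

1. *polynomial in $n$ and $m$, if it may also take $n$ square roots;*
2. *polynomial in $n$ and $m$, plus $O(n\log\log\kappa(x))$, without square roots.*

*In the second case, on rational input all numbers are rational and of polynomial size.*

**Proof** We apply Lemma 4.3, which gives $R(\bar x)\subseteq R(x)$, and then Algorithm 1.

Since $\|GG^t\|\le np$, we have $0\prec x'\preceq4I$. The matrix $x_1$ is positive semidefinite of rank $\operatorname{codim}L$. The Schur complement $x_2$ satisfies $0\preceq x_2\preceq4I$ and $Kx_2=0$. Hence $x_2\in F(L)$, and Step 3 is well defined.

Any output is a sum of three positive semidefinite matrices, and
$$A\bar x=Ax_1+Ax_3+\delta A(GG^t)+A(x_2-x_3)=Ax .$$
By Lemmas 3.3 and 4.2 its rank is at most
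$$\tfrac{12}7\sqrt m+\sqrt{2m}+p\ \le\ 7\sqrt m+2 .$$

We claim that the test in Step 4 succeeds whenever (3.3) holds. Since $\Pi x_2\Pi=x_2$, Lemma 4.2 gives $a=A(\Pi w\Pi)$ with $\|w\|\le\eta$. By the spectral theorem,
$$\Pi w\Pi=\sum_j\lambda_ju_ju_j^t,$$
with at most $n$ unit vectors $u_j\in L$ and $|\lambda_j|\le\eta$. By (3.3), $a\in Z(G)$, so $A(GXG^t)=a$. Also by (3.3), every entry of $X$ is at most $n\eta\Gamma$ in absolute value. So $\|X\|\le np\,\eta\Gamma=\delta$, and the claim follows.

By Theorem 3.5, the expected number of passes is at most 2. Since $\log(1/\eta)$ is bounded by a polynomial in $n$ and $m$, so is the number of operations in a pass. Outside Lemma 4.2, a pass consists of a bounded number of nested eliminations and matrix products. This gives the bound on the sizes. □

If the running time may depend on the size of the data, randomness is not needed.

**Theorem 4.5** *For rational $A$ and $x\succeq0$, a rational $\bar x$ as in Theorem 4.4 can be found in deterministic polynomial time on a Turing machine.*

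**Proof** Apply Lemma 4.3 without square roots. Then find $G$ by local search, keeping its entries in the grid $\{0,\frac1{2m},\frac2{2m},\dots,1\}$. Start with $G=0$.

Carry out Construction 3.2. Test whether $A(uu^t)\in Z(G)$ when $u$ runs over a basis of $L$ and the sums of two basis vectors. If so, the same holds for all $u\in L$, and we stop.

Otherwise take a $u$ that fails. By Lemma 3.4, some minor of $M(G_\epsilon)$ of order $\operatorname{rank}M(G)+1$ is a nonzero polynomial in $\epsilon$. Its degree is at most $2m$, so one of the $2m+1$ grid values of $\epsilon$ increases the rank. Replace $G$ by this $G_\epsilon$. By the same degree argument, the entries of $G$ can now be moved to the grid one at a time, without lowering the rank of $M(G)$. Repeat.

The rank increases in every round, so there are at most $m$ rounds. For the final $G$, let $\Gamma$ be 1 plus the sum of the absolute coefficients of all the quadratic forms $u\mapsto\xi_e(A(uu^t))$. This number has polynomial size, and (3.3) holds with it. With these $G$ and $\Gamma$, Algorithm 1 succeeds in one pass. □

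**Corollary 4.6** *Let (P) be rational. Suppose we are given a rational feasible $x_0$ and rationals $r_1,r_2>0$. Assume that, within $\{x:Ax=b\}$, the feasible set contains the ball of radius $r_1$ about $x_0$ and lies in the ball of radius $r_2$ about $x_0$. Then for rational $0<\epsilon<1$ one can find a rational feasible solution, within $\epsilon$ of optimal, of rank at most $7\sqrt{m+1}+2$. The time is polynomial in the input size and $\log(1/\epsilon)$.*

**Proof** Under these assumptions, a rational feasible solution within $\epsilon$ of optimal can be found in such time [5], [6, Theorem 1.1]. Apply Theorem 4.5 to it, with $c$ appended to $A$. □

### 4.4 The limit of radicals

Our output need not be a basic solution, and we have not optimized the constant 7. However, the constant $\sqrt2$ of [10] cannot be reached, even with roots of every order and unlimited time.

**Proposition 4.7** *For each $h\ge1$ there is a rational system with $n=5h$ and $m=12h^2+2h$ that has a rational feasible solution, and in which every feasible solution expressible by radicals has rank $5h$. For large $h$, this exceeds $1.02\sqrt{2m}$.*

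**Proof** Fix a rational quintic with Galois group $S_5$ and real roots $\theta_1>\dots>\theta_5>0$. It exists because the group can be forced by congruence conditions, which leave the real roots free. Define rational matrices
$$P_s=\Big(\sum_j\theta_j^{\,i+l+s}\Big)_{0\le i,l\le4}\qquad(s=0,1).$$
The matrices $x=P_0\otimes I+P_1\otimes w$, with $w\in\mathcal S^h$, form an affine space. It is given by $t(5h)-t(h)=m$ rational equations, and $w=0$ is feasible.

Through a Vandermonde matrix, $x$ is congruent to the direct sum of the blocks $I+\theta_jw$. If $x\succeq0$, then for $j\ge2$
$$I+\theta_jw=(1-\theta_j/\theta_1)I+(\theta_j/\theta_1)(I+\theta_1w)\succ0 .$$
So if $x\succeq0$ is singular, $\theta_1$ is a root of the polynomial $\det(I+\theta w)$, and $\theta_2$ is not.

Suppose the entries of $x$, and hence those of $w$, lie in a solvable Galois extension of $\mathbb Q$. Over this extension the Galois group of the quintic contains $A_5$, so the quintic stays irreducible. Then $\theta_2$ is a root whenever $\theta_1$ is, a contradiction. □

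## 5 Conclusion

We determined what separates semidefinite purification from its strongly polynomial counterpart in linear programming. Two structural facts were used.

- A nullvector of a positive semidefinite matrix approximates a square root. So square roots, or order $\log\log\kappa$ operations, are needed to guarantee any rank below $m$.
- After $O(\sqrt m)$ rows are frozen, a random face of rank $O(\sqrt m)$ repairs all small errors, uniformly in $A$. So square roots suffice for a randomized algorithm to reach rank $O(\sqrt m)$.

Two issues remain open. One is whether the operation count of Theorem 4.4 can be attained deterministically. The other is the best constant in the rank when square roots are allowed, which we have placed between $1.02\sqrt2$ and $7$.
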